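\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Sn}{\mathbb{S}_n}

\begin{document}
\title{A Short Proof of the Size Formula for\\
Multipermutation Ulam Spheres of Radius One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
Multipermutation codes in the Ulam metric are designed to correct
large errors in single cells of a flash memory. Bounds on their size
depend on sphere sizes, which vary with the center. Kong and Hagiwara
determined the size of every sphere of radius one through a long case
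analysis of duplicate translocations. We give a short, self-contained
proof of their formula, with a misprint in one definition corrected.
The proof rests on one observation: a shortest translocation between
two distinct tuples has its endpoints at the first and last positions
where they differ. The argument allows arbitrary symbol
multiplicities. For regular multipermutations we also recover the
minimum size of a sphere of radius one, the maximum size when there
are at least three symbols, and the resulting bounds on code size.
\end{abstract}

\section{Introduction}
Coding with rearrangements of a fixed sequence goes back to Slepian
\cite{Slepian}. It found a new use in rank modulation, where a flash
memory stores data in the relative order of its cell charges
\cite{Jiang}. A large error in one cell moves that cell to another
place in the order. Farnoud, Skachek, and Milenkovic modeled such an
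error as a \textit{translocation} and studied codes in the associated
Ulam metric \cite{FSM}. Farnoud and Milenkovic extended the model to
$r$-regular multipermutations, in which every symbol occurs $r$
times \cite{FM}.

For multipermutations, different translocations can have the same
effect, and how often this happens depends on the tuple. Kong and
Hagiwara \cite{KH} described the repetitions by two sets $D(\m)$ and
$E(\m)$. They proved that the sphere of radius one about an
$r$-regular multipermutation $\m$ of length $n$ has size
\begin{equation}\label{main}
|S(\m,1)| = 1+(n-1)^2-|D(\m)|-|E(\m)|.
\end{equation}
Their proof first shows, in four cases, that $D(\m)$ may be discarded.
It then compares two arbitrary translocations outside both sets
through a nested list of cases. Further lemmas relate $E(\m)$ to
alternating substrings. The formula appears again, still in terms of
duplication sets, in the extended version
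\cite[Thm.~V.1]{KongArxiv} (see also \cite{KongJournal}). We know of
no earlier proof by a different method.

The nearest related problem concerns Levenshtein balls, where the
inserted symbol may differ from the deleted one. Sala and Dolecek
\cite{SD} found the size of the fixed-length ball of radius one by
intersecting insertion balls, and Bar-Lev, Etzion, and Yaakobi
\cite{BEY} studied its extreme values. Xi, Sun, and Ge \cite{XSG}
reproved the size formula and extended it to bursts. They take one
insertion ball for each run and apply inclusion--exclusion, which
requires control of both pairwise and triple overlaps.

The present paper proves (\ref{main}) by sorting the members of the
sphere according to the first and last positions where they differ
from the center. Each class has at most two members, namely the two
one-step rotations of the substring between those positions. Neither
the case analysis nor an analysis of intersecting balls is needed.
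Looking at these two positions is a standard device for deletion
codes. Cai, Kiah, Nguyen, and Yaakobi \cite[Prop.~9]{CKNY} use it to
show that alternating substrings govern the intersection of two
single-deletion balls, and it also appears in
\cite[Lemma~2.5]{XSG}. Our contribution is to use it to index the
Ulam sphere itself. No result from these papers is assumed below.

Section~\ref{prelims} fixes notation, and Section~\ref{metric}
expresses spheres through translocations (Lemma~\ref{moves}).
Section~\ref{spheres} proves (\ref{main}) (Lemma~\ref{key} and
Thm.~\ref{size}) and evaluates its terms (Prop.~\ref{closed}).
Section~\ref{minmax} derives extremal sphere sizes and code size
bounds (Lemmas~\ref{min}, \ref{max}, and~\ref{bounds}).
Section~\ref{conclusion} concludes.

\section{Preliminaries and Notation}\label{prelims}
Our notation follows \cite{KH}. Let $n$ and $r$ be positive integers
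with $r \mid n$, and put $q:=n/r$. We write $[n]:=\{1,\dots,n\}$ and
$[i,j]:=\{i,\dots,j\}$. The symmetric group on $[n]$ is $\Sn$, and its
identity is $e$. It acts on tuples $\m\in\mathbb{Z}^n$ from the right
by $(\m\cdot\pi)(i):=\m(\pi(i))$.

Each $\sigma\in\Sn$ determines an \textit{$r$-regular
multipermutation} $\m_\sigma^r$ by
$\m_\sigma^r(i):=\lceil\sigma(i)/r\rceil$. There are $n!/(r!)^q$ such
tuples, and $\m_\sigma^r\cdot\pi=\m_{\sigma\pi}^r$.

The \textit{substring} $\m[i,j]$ is $(\m(i),\dots,\m(j))$. Substrings
at different positions are counted separately. A \textit{run} is a
maximal constant substring. A substring of length at least two is
\textit{alternating} if it has the form $(a,b,a,b,\dots)$ with
$a\ne b$.

For $i,j\in[n]$, the \textit{translocation} $\phi(i,j)\in\Sn$ acts on
a tuple by deleting the entry in position $i$ and reinserting it so
that it occupies position $j$. Thus it rotates the interval with
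endpoints $i$ and $j$ by one step and fixes all other positions. Its
inverse is $\phi(j,i)$. Let $T_n$ be the set of all translocations,
including $e=\phi(i,i)$.

The two rotations of an interval are the same permutation only when
the interval has at most two elements. Hence every translocation
other than $e$ has a unique \textit{standard name} $\phi(i,j)$ with
$j\notin\{i-1,i\}$, and
\[
|T_n\setminus\{e\}|=n(n-1)-(n-1)=(n-1)^2.
\]
We call it \textit{forward} if $j>i$ and \textit{backward} if
$j\le i-2$.

\section{Ulam Distance and Translocations}\label{metric}
Let $\ell(\sigma,\pi)$ be the greatest length of a common subsequence
of $(\sigma(1),\dots,\sigma(n))$ and $(\pi(1),\dots,\pi(n))$. The
\textit{$r$-regular Ulam distance} $\mathrm{d}_\circ^r(\sigma,\pi)$ is
the least value of $n-\ell(\sigma',\pi')$ over all $\sigma',\pi'$ with
$\m_{\sigma'}^r=\m_\sigma^r$ and $\m_{\pi'}^r=\m_\pi^r$. We regard it
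as a distance between multipermutations. The \textit{sphere} of
radius $t$ is
\[
S(\m_\sigma^r,t):=\{\m_\pi^r \;:\;
\mathrm{d}_\circ^r(\sigma,\pi)\le t\}.
\]
The following is known \cite{FSM,KH}. We include the proof for
completeness.

\begin{lemma}\label{moves}
Every member of $S(\m_\sigma^r,t)$ has the form
$\m_\sigma^r\cdot\phi_1\cdots\phi_t$ with
$\phi_1,\dots,\phi_t\in T_n$. Moreover,
\[
S(\m_\sigma^r,1)=\{\m_\sigma^r\cdot\phi \;:\; \phi\in T_n\}.
\]
\end{lemma}

\begin{proof}
Let $\sigma',\pi'$ attain $\mathrm{d}_\circ^r(\sigma,\pi)\le t$. At
most $t$ values lie outside a longest common subsequence. One
translocation of $\sigma'$ adds any one of them to the common
subsequence. Hence $\pi'=\sigma'\phi_1\cdots\phi_t$, which gives the
first claim. Conversely,
$\m_\sigma^r\cdot\phi=\m_{\sigma\phi}^r$ and
$\ell(\sigma,\sigma\phi)\ge n-1$.
\end{proof}

For an arbitrary $\m\in\mathbb{Z}^n$ we accordingly put
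$S(\m,1):=\{\m\cdot\phi:\phi\in T_n\}$.

\section{Tight Translocations and Duplication Sets}\label{spheres}
In this section $\m\in\mathbb{Z}^n$ is arbitrary. We first recall the
two sets in (\ref{main}), using standard names.

\begin{definition}[\cite{KH}]
The set $D(\m)$ consists of those $\phi(i,j)\in T_n\setminus\{e\}$ for
which $\m(i)=\m(j)$, or for which $i>1$ and $\m(i)=\m(i-1)$.

The set $E(\m)$ consists of those $\phi(i,j)\in T_n\setminus D(\m)$
with $i<j$ for which some $k\in[i,j-2]$ satisfies
\[
\phi(j,k)\in T_n\setminus D(\m)
\quad\text{and}\quad
\m\cdot\phi(i,j)=\m\cdot\phi(j,k).
\]
\end{definition}

\begin{remark}
In \cite{KH} the second clause for $D(\m)$ is printed as
``$\m(i)=\m(i-1)$ or $i=1$.'' Read literally, this would make
(\ref{main}) give $1$ for $\m=(1,2)$, whose sphere has two members.
The definition above is the one that \cite{KH} uses when computing
$|D(\m)|$.
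\end{remark}

The proof of (\ref{main}) needs one further notion.

\begin{definition}
A translocation $\phi(i,j)\ne e$ is \textbf{tight} for $\m$ if
$\m\cdot\phi(i,j)$ differs from $\m$ at both $i$ and $j$.
\end{definition}

Let $\varepsilon=\pm1$ be the sign of $j-i$. The tuple
$\m\cdot\phi(i,j)$ has $\m(i)$ in position $j$ and
$\m(i+\varepsilon)$ in position $i$. So $\phi(i,j)$ is tight exactly
when
\begin{equation}\label{tight}
\m(i)\ne\m(j)\quad\text{and}\quad\m(i)\ne\m(i+\varepsilon).
\end{equation}
Given the first condition, the second says that $i$ is the position
of its run nearest to $j$.

\begin{lemma}\label{key}
Every $\y\in S(\m,1)\setminus\{\m\}$ equals $\m\cdot\phi$ for a tight
$\phi$, and $\y$ determines $\phi$ up to inversion.
\end{lemma}

\begin{proof}
Write $\y=\m\cdot\phi(i,j)$ with $|i-j|$ least. If $\m(i)=\m(j)$, the
last entry passed by the moving entry is equal to it, so we could
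replace $j$ by $j-\varepsilon$. If $\m(i)=\m(i+\varepsilon)$, deleting
either of these entries leaves the same tuple, so we could replace
$i$ by $i+\varepsilon$. Both contradict minimality, so (\ref{tight})
holds.

A tight $\phi(i,j)$ changes $\m$ at $i$ and at $j$, and nowhere
outside the interval between them. Hence $\{i,j\}$ consists of the
first and last positions where $\y$ and $\m$ differ.
\end{proof}

\begin{theorem}\label{size}
For every $\m\in\mathbb{Z}^n$, and in particular for every
$r$-regular multipermutation,
\[
|S(\m,1)|=1+(n-1)^2-|D(\m)|-|E(\m)|.
\]
\end{theorem}

\begin{proof}
Let $U:=T_n\setminus(D(\m)\cup\{e\})$, so that
$|U|=(n-1)^2-|D(\m)|$. Its members are the standard names $\phi(i,j)$
in which $i$ begins a run and $\m(j)\ne\m(i)$. Slide $i$ to the
position of its run nearest to $j$. This does not change
$\m\cdot\phi(i,j)$. It fixes backward translocations and keeps forward
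ones forward. By (\ref{tight}) it is a bijection from $U$ onto the
tight translocations, undone by sliding back to the start of the run.

By Lemma~\ref{key}, the map $\phi\mapsto\m\cdot\phi$ therefore sends
$U$ onto $S(\m,1)\setminus\{\m\}$, with fibers of size one or two. The
members of a fiber of size two slide to distinct inverse
translocations $\phi(k,j)$ and $\phi(j,k)$, where $k\le j-2$. So they
are a forward $\phi(i,j)$ with $i\le k$, which lies in $E(\m)$ by
definition, and the backward $\phi(j,k)$, which does not. Conversely,
each member of $E(\m)$ lies in $U$ and shares its fiber with a
backward member of $U$. Thus exactly $|E(\m)|$ fibers have size two,
and $|S(\m,1)|-1=|U|-|E(\m)|$.
\end{proof}

The same picture evaluates both correction terms. Let $\rho$ be the
number of runs of $\m$. Let $c_h$ be the number of occurrences in $\m$
of the symbol of the $h$th run. Let $\alpha$ be the number of
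alternating substrings of even length at least $4$.

\begin{proposition}\label{closed}
We have
\begin{align*}
(n-1)^2-|D(\m)|&=1+\sum_{h=1}^{\rho}(n-c_h-1),\\
|E(\m)|&=\alpha=\sum_{s}\left\lfloor (s-2)^2/4\right\rfloor,
\end{align*}
where the last sum has one term for each maximal alternating
substring and $s$ is its length. In particular, if $\m$ is
$r$-regular, then
\begin{equation}\label{regular}
|S(\m,1)|=2+\rho(n-r-1)-\alpha.
\end{equation}
\end{proposition}

\begin{proof}
If $i$ begins the $h$th run, then $n-c_h$ positions $j$ satisfy
$\m(j)\ne\m(i)$. For every run except the first, one of them is $i-1$
and gives no standard name. This counts $U$ and proves the first
identity.

By the proof of Theorem~\ref{size}, $|E(\m)|$ counts the intervals
$[k,j]$ of length at least $3$ for which $\phi(k,j)$ and $\phi(j,k)$
are tight and have the same effect on $\m$. They rotate $\m[k,j]$ in
opposite directions, so their effects agree exactly when $\m[k,j]$ is
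invariant under rotation by two steps. This means that $\m[k,j]$ is
either constant or alternating of even length. Tightness fails in the
first case and holds in the second, so $|E(\m)|=\alpha$.

Finally, each alternating substring lies in a unique maximal one. A
maximal one of length $s$ contributes the positive terms of
$(s-3)+(s-5)+\cdots$, whose sum is $\lfloor(s-2)^2/4\rfloor$.
\end{proof}

\begin{example}
Let $\m=(1,1,2,1,2,2)$, so that $n=6$ and $r=3$. The set $U$ has nine
members.
\[
\begin{array}{c|c|c}
\phi\in U & \text{tight form} & \m\cdot\phi\\ \hline
\phi(1,3) & \phi(2,3) & (1,2,1,1,2,2)\\
\phi(1,5) & \phi(2,5) & (1,2,1,2,1,2)\\
\phi(1,6) & \phi(2,6) & (1,2,1,2,2,1)\\
\phi(3,1) & \phi(3,1) & (2,1,1,1,2,2)\\
\phi(3,4) & \phi(3,4) & (1,1,1,2,2,2)\\
\phi(4,5) & \phi(4,5) & (1,1,2,2,1,2)\\
\phi(4,6) & \phi(4,6) & (1,1,2,2,2,1)\\
\phi(5,1) & \phi(5,1) & (2,1,1,2,1,2)\\
\phi(5,2) & \phi(5,2) & (1,2,1,2,1,2)
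\end{array}
\]
The only repetition comes from the two rotations of
$\m[2,5]=(1,2,1,2)$. Hence $|D(\m)|=16$, $E(\m)=\{\phi(1,5)\}$, and
$|S(\m,1)|=26-16-1=9$. This agrees with (\ref{regular}) for $\rho=4$
and $\alpha=1$.
\end{example}

\section{Extremal Spheres and Code Size Bounds}\label{minmax}
We now return to $r$-regular multipermutations and deduce the
extremal results of \cite{KH} from (\ref{regular}).

\begin{lemma}\label{min}
For every $\sigma\in\Sn$,
\[
|S(\m_\sigma^r,1)|\ge|S(\m_e^r,1)|=1+(n-1)(q-1).
\]
\end{lemma}

\begin{proof}
The tuple $\m_e^r$ has $\rho=q$ and $\alpha=0$, so its sphere has size
$2+q(n-r-1)=1+(n-1)(q-1)$. If $q=1$ there is no other center, so
assume $n\ge2r$.

A substring $(a,b,\dots,a,b)$ counted by $\alpha$ is determined by its
length and the position of its last $a$. The length is one of
$4,6,\dots,2r$. The position begins a run that is not the first run of
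its symbol, and there are $\rho-q$ such runs. Hence
\[
\alpha\le(\rho-q)(r-1)\le(\rho-q)(n-r-1),
\]
and (\ref{regular}) gives $|S(\m_\sigma^r,1)|\ge2+q(n-r-1)$.
\end{proof}

Put $V:=2+n(n-r-1)=1+(n-1)^2-(r-1)n$.

\begin{lemma}\label{max}
If $q\ge2$, then $|S(\m_\sigma^r,1)|\le V$ for every $\sigma\in\Sn$.
If $q\ge3$, equality holds for the center formed by $r$ consecutive
copies of $(1,2,\dots,q)$.
\end{lemma}

\begin{proof}
In (\ref{regular}) we have $\rho\le n$, $\alpha\ge0$, and
$n-r-1\ge0$. For $q\ge3$ the stated center has $\rho=n$ and
$\alpha=0$.
\end{proof}

For $q=2$ the value $V$ need not be attained. That case is studied in
\cite[Sec.~VI]{KongArxiv}, and we do not pursue it here.

By a \textit{code} we mean a set $C$ of $r$-regular multipermutations
of length $n$. It is \textit{single-error correcting} if the spheres
of radius one about its members are disjoint. It is \textit{perfect}
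if these spheres also cover all $N:=n!/(r!)^q$ multipermutations.

\begin{lemma}\label{bounds}
A single-error correcting code $C$ satisfies
\[
|C|\le\frac{N}{1+(n-1)(q-1)}.
\]
If $q\ge2$, then a perfect code has at least $N/V$ members, and for
each $d\ge1$ some code with pairwise distances at least $d$ has at
least $N/V^{d-1}$ members.
\end{lemma}

\begin{proof}
The first two claims follow by summing sphere sizes over the code and
applying Lemmas~\ref{min} and~\ref{max}. For the third, take a code
with pairwise distances at least $d$ that is maximal under inclusion.
Its spheres of radius $d-1$ cover all $N$ multipermutations. By
Lemmas~\ref{moves} and~\ref{max}, each has at most $V^{d-1}$ members.
\end{proof}

\section{Conclusion}\label{conclusion}
A tight translocation can be recovered, up to inversion, from the
first and last positions that it changes. This fact proves the
formula of Kong and Hagiwara for every center, whatever its
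multiplicities, and explains both correction terms. Removing $D(\m)$
and $e$ leaves one representative of each tight translocation, and
$E(\m)$ counts the pairs of distinct inverse tight translocations with
the same effect. The count is specific to radius one. It would be
interesting to find a comparable description of spheres of larger
radius about an arbitrary center.

\begin{thebibliography}{11}

\bibitem{Slepian}
D.~Slepian, ``Permutation modulation,'' \emph{Proc. IEEE}, vol.~53,
no.~3, 1965.

\bibitem{Jiang}
A.~Jiang, R.~Mateescu, M.~Schwartz, and J.~Bruck, ``Rank modulation
for flash memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6,
2009.

\bibitem{FSM}
F.~Farnoud, V.~Skachek, and O.~Milenkovic, ``Error-correction in flash
memories via codes in the Ulam metric,'' \emph{IEEE Trans. Inf.
Theory}, vol.~59, no.~5, 2013.

\bibitem{FM}
F.~Farnoud and O.~Milenkovic, ``Multipermutation codes in the Ulam
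metric for nonvolatile memories,'' \emph{IEEE J. Sel. Areas Commun.},
vol.~32, no.~5, 2014.

\bibitem{KH}
J.~Kong and M.~Hagiwara, ``Multipermutation Ulam sphere analysis
toward characterizing maximal code size,'' arXiv:1701.03896, 2017.

\bibitem{KongArxiv}
J.~Kong, ``Ulam sphere size analysis for permutation and
multipermutation codes correcting translocation errors,''
arXiv:1712.03639, 2017.

\bibitem{KongJournal}
J.~Kong, ``Ulam ball size analysis for permutation and
multipermutation codes correcting translocation errors,'' \emph{IEEE
Trans. Inf. Theory}, vol.~65, no.~12, pp.~7806--7828, 2019.

\bibitem{SD}
F.~Sala and L.~Dolecek, ``Counting sequences obtained from the
synchronization channel,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2013.

\bibitem{BEY}
D.~Bar-Lev, T.~Etzion, and E.~Yaakobi, ``On the size of balls and
anticodes of small diameter under the fixed-length Levenshtein
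metric,'' arXiv:2206.07995, 2022.

\bibitem{XSG}
Y.~Xi, Y.~Sun, and G.~Ge, ``On the fixed-length-burst Levenshtein ball
with unit radius,'' arXiv:2506.07817, 2025.

\bibitem{CKNY}
K.~Cai, H.~M. Kiah, T.~T. Nguyen, and E.~Yaakobi, ``Coding for
sequence reconstruction for single edits,'' arXiv:2001.01376, 2020.

\end{thebibliography}
\end{document}
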